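\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\MO}{\mathtt{M}}
\newcommand{\IS}{\mathtt{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ps}{p^{\star}}
\newcommand{\rs}{r^{\star}}
\newcommand{\qd}{q^{\dagger}}
\DeclareMathOperator{\supp}{supp}

\title{Marketplace Operators Can Lose by Moving First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace operator can discipline an independent seller by publicly committing to a price and an inventory level of its own. \citet{ding} solve this Stackelberg game and ask whether the operator would do better if the two firms moved simultaneously. We show that it can do better by an unbounded factor, and we determine the rate. Consider markets with continuous demand and a finite choke price in which the seller's break-even output is at most $n$ times its monopoly output. Under proportional rationing, the largest possible ratio of the operator's utility in its worst simultaneous equilibrium to its Stackelberg utility is within $1$ of $W(n/e)=\ln n-\ln\ln n-1+o(1)$, where $W$ is the Lambert function. The lower bound comes from an explicit random policy that works whatever the seller does. Under intensity rationing, the same ratio never exceeds $8$. With linear demand and a zero-cost seller who avoids dominated actions, either timing can be strictly better under either rationing rule.
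\end{abstract}

\section{Introduction}

Many marketplace operators sell goods alongside the independent sellers they host. Such an operator is an unusual competitor, because it benefits from its rival's sales: it collects a referral fee, and each served customer makes the marketplace more valuable. \citet{ding} model this relationship as a price-quantity game in which the operator moves first. With linear demand, they find that a small and visible inventory can lead the seller to cut its price substantially.

How much does the operator gain by making its plans visible? Among their future directions, \citet{ding} ask whether the operator earns more in their Stackelberg game or in its simultaneous version. The case for moving first looks strong. The operator often buys inventory that it will never sell, and it would not do so if the seller could not see the purchase.

There is an opposing force. An operator that enters only occasionally, at an unpredictable price, is hedged. If the seller prices high, the operator makes profitable sales. If the seller prices low, the operator benefits from the seller's volume. Announcing one price and one quantity gives up this hedge. We measure its value and answer three questions.

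\begin{enumerate}
\item \textbf{How far can the operator's Stackelberg utility be improved by moving simultaneously?} Under proportional rationing, \emph{by a logarithmic factor}. Suppose break-even output is at most $n$ times monopoly output. In some such markets, every simultaneous equilibrium pays the operator at least $W(n/e)-1$ times its Stackelberg utility. In all such markets, some equilibrium pays at most $W(n/e)+1$ times that utility (Theorem~\ref{thm:prop}).

\item \textbf{Can moving first hurt when demand is linear?} Yes. Take the demand curve, referral fee and customer-experience term from the equilibrium diagrams of \citet{ding}, with a zero-cost seller who avoids dominated actions. Then \emph{either timing can be strictly better}, depending on the operator's cost (Proposition~\ref{prop:linear}).

\item \textbf{Does the rationing rule matter?} It decides whether the ratio is bounded. Under intensity rationing, some equilibrium always pays \emph{at most $8$ times} the Stackelberg utility (Theorem~\ref{thm:int}). No constant bound of this kind holds if utility is measured net of what the operator earns without entering (Proposition~\ref{prop:gain}).
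\end{enumerate}

The upper bounds allow any continuous demand curve with a finite choke price, any costs, and any referral fee below one. They apply to every equilibrium in which each firm either stays out or stocks the whole demand at its price. We prove that such equilibria exist, so the bounds limit what simultaneous play can assure the operator. We do not bound the operator's best equilibrium, and we do not claim that $8$ is the best constant.

\subsection{Related literature}

\paragraph{Price-quantity leadership.}
The closest work is \citet{ding}, whose payoffs and rationing rules we use. The idea that an entrant can limit its capacity so that an incumbent prefers not to match its price is the ``judo economics'' of \citet{gelman}; see also \citet{boyer}. The indifference threshold in Lemma~\ref{lem:leader} comes from this line of work. \citet{pabari} study simultaneous price competition with a referral fee but no inventory decision.

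\paragraph{Unobserved inventories and rationing.}
\citet{montez} analyze simultaneous price and inventory choices among profit-maximizing firms. They show that firms randomize over prices and stock their entire targeted demand, which turns the game into an all-pay contest. We borrow this reduction for our existence proof. Our operator also cares about the volume sold by a rival who undercuts it, and this drives our results. That rationing rules can change the conclusions of a duopoly model is a theme going back to \citet{kreps} and \citet{davidson}.

\paragraph{Timing and the value of commitment.}
With favorable tie-breaking, committing to a \emph{mixed} strategy is at least as good as playing a Nash equilibrium \citep{stengel}. Committing to a \emph{pure} action can be worse, as in matching pennies, and \citet{letchford} study such payoff ratios in several classes of games. For duopolies with a public firm, \citet{balogh} find that timing does not affect payoffs under capacity-constrained price competition, and \citet{amir} find that simultaneous play does not arise endogenously under quantity competition. \citet{babaioff} show how an incumbent profits from committing to a randomized mechanism. \citet{liu} construct auctions with an intermediary in which simultaneous play is unboundedly \emph{worse} than sequential play. We know of no earlier bound comparing the two timings for a marketplace operator that chooses price and inventory.

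\section{Model}

A marketplace operator $\MO$ and an independent seller $\IS$ offer the same good, at unit costs $c\ge0$ and $c_{\IS}\ge 0$. The seller pays the operator a fraction $\alpha\in[0,1)$ of its revenue. The operator also receives a customer-experience benefit $k\ge0$ for each unit sold by either firm. Unsold units are worthless.

\begin{assumption}[Demand]\label{as:demand}
Demand $Q$ is continuous and nonincreasing on $[0,\theta]$ and positive on $[0,\theta)$, with $Q(\theta)=0$. The seller's break-even price $p_0=c_{\IS}/(1-\alpha)$ is less than $\theta$.
\end{assumption}

A \emph{market} is a tuple $(Q,\alpha,k,c,c_{\IS})$ satisfying Assumption~\ref{as:demand}.

\begin{tcolorbox}[colback=white,colframe=gray,title=The two games]
$\MO$ chooses a price $p\in[0,\theta]$ and a stock $q\in[0,Q(p)]$. $\IS$ chooses a price $s\in[0,\theta]$ and a stock $x\in[0,Q(s)]$. Utilities are
\begin{align*}
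u_{\MO}&=(p+k)\min(q,D_{\MO})+(\alpha s+k)\min(x,D_{\IS})-cq,\\
u_{\IS}&=(1-\alpha)s\min(x,D_{\IS})-c_{\IS}x.
\end{align*}
In the \emph{Stackelberg game}, $\IS$ sees $(p,q)$ before choosing. In the \emph{simultaneous game}, neither firm sees the other's action, and both may randomize.
\end{tcolorbox}

Stock in excess of demand could never be sold, so we have excluded it. A firm stays out by choosing price $\theta$.

\emph{Demand functions.} Customers visit the cheaper firm first, and ties go to $\IS$. If $p<s$, then $D_{\MO}=Q(p)$ and $D_{\IS}=R(s)$, where
\[
R(s)=\big(Q(s)-q\big)^+\quad\text{(intensity rationing)},\qquad
R(s)=Q(s)\Big(1-\frac{q}{Q(p)}\Big)\quad\text{(proportional rationing)}.
\]
If $s\le p$, the roles are exchanged. Demand at price $\theta$ is always zero.

\emph{Values.} Let $L$ be the operator's Stackelberg utility: the supremum of $u_{\MO}$ over its actions and the seller's best responses to them. Indifference is thus resolved in the operator's favor, which \citet{ding} achieve by perturbing the stock. Our upper bounds use this convention. Our examples in which moving first hurts hold under any convention.

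Let $\underline U$ be the infimum of the operator's expected utility over Nash equilibria of the simultaneous game. A mixed strategy \emph{guarantees} $V$ if it earns at least $V$ in expectation against every action of the seller. The operator can always deviate to that strategy, so it then earns at least $V$ in every Nash, correlated or coarse correlated equilibrium.

\section{Threats, Sales, and Simultaneous Play}

This section relates the options of a Stackelberg leader to the prices that can arise under simultaneous play. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}

We call $u_{\IS}/(1-\alpha)$ the seller's \emph{profit}. When the seller alone serves the market at price $s$, its profit and the operator's utility are
\[
r(s)=(s-p_0)Q(s),\qquad g(s)=(\alpha s+k)Q(s)=\alpha r(s)+\kappa Q(s),\qquad\text{where }\kappa=k+\alpha p_0 .
\]
Let $\rs>0$ be the maximum of $r$ and let $\ps$ be its smallest maximizer. The operator's \emph{no-entry utility} is $B=g(\ps)$, and $L\ge B\ge0$.

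\begin{definition}
The \emph{output ratio} of a market is $N=Q(p_0)/Q(\ps)$.
\end{definition}

Linear demand has $N=2$. The second expression for $g$ shows that
\begin{equation}\label{eq:gbounds}
g(s)\le B\quad\text{for }s\ge\ps,\qquad g(s)\le NB\quad\text{for }s\ge p_0 .
\end{equation}

\subsection{The leader's two uses of inventory}

Fix $p\in(p_0,\ps)$. The seller can \emph{compete}, by pricing at most $p$, and earn $\bar r(p)=\max_{p_0\le s\le p}r(s)\in(0,\rs)$. It can also \emph{wait}, by pricing above $p$ and serving the residual demand. Let $\qd(p)$ be the stock that makes it indifferent.

Under proportional rationing, $\qd(p)=Q(p)(1-\bar r(p)/\rs)$, and a best waiting price is $w=\ps$. Under intensity rationing, define
\[
\Pi(q)=\max_{p_0\le s\le\theta}\,(s-p_0)(Q(s)-q).
\]
This function is continuous, equals $\rs$ at $0$, equals $0$ at $Q(p_0)$, and is strictly decreasing while positive. Then $\qd(p)$ is the solution of $\Pi(q)=\bar r(p)$, and we take $w$ to be a corresponding maximizer.

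\begin{lemma}[Options of the leader]\label{lem:leader}
Under either rule, for $p\in(p_0,\ps)$ and $q=\qd(p)$,
\begin{align}
L&\ge g(s)-cq\qquad\text{for all }s\in[p_0,p]\text{ with }\bar r(s)=\bar r(p),\label{eq:threat}\\
L&\ge (p+k-c)q+(\alpha w+k)R(w).\label{eq:sale}
\end{align}
In addition,
\begin{equation}\label{eq:exclude}
L\ge(p+k-c)Q(p)\qquad\text{for all }p\le p_0 .
\end{equation}
\end{lemma}

In \eqref{eq:threat} the stock is a threat and goes unsold. In \eqref{eq:sale} the same stock is sold.

\subsection{Equilibria of the simultaneous game}

\begin{definition}
A \emph{full-stock equilibrium} is a Nash equilibrium of the simultaneous game in which $q=Q(p)$ and $x=Q(s)$ almost surely.
\end{definition}

This permits staying out. Deviations to all other stock levels remain available.

\begin{lemma}[Existence]\label{lem:exist}
Under either rule, every market has a full-stock equilibrium.
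\end{lemma}

The seller charges a low price only if the operator sometimes enters at a price that would undercut a more profitable one. The operator enters there only if it sells with a high enough probability $H$. We average \eqref{eq:threat} and \eqref{eq:sale} with weights $1-H$ and $H$. The operator's equilibrium condition then cancels the cost of inventory, which limits how often the seller can price low.

\begin{lemma}[Tail bound]\label{lem:tail}
Consider a full-stock equilibrium with seller price $S$ and operator utility $U>L$. Then $S>p_0$ almost surely, $U=\E\,g(S)$, and for every $y>B$:
\begin{enumerate}[(a)]
\item under either rule, $y\Pr(g(S)\ge y)\le L$;
\item under proportional rationing, $(y-B)\Pr(g(S)\ge y)\le L-\E\min(g(S),B)$.
\end{enumerate}
Consequently, under either rule, every full-stock equilibrium has $U\le(1+\ln N)L$.
\end{lemma}

\begin{remark}
If $\kappa=0$, then $g\le B$, so no full-stock equilibrium beats $L$. This includes the ordinary duopoly $\alpha=k=0$. Any advantage of these equilibria therefore comes from the operator's interest in sales volume.
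\end{remark}

\section{How Much Can the Operator Lose by Moving First?}

For $t\ge0$, let $W(t)\ge0$ solve $W(t)e^{W(t)}=t$.

\begin{theorem}[Proportional rationing]\label{thm:prop}
Assume proportional rationing.
\begin{enumerate}[(a)]
\item For every $n>1$, there is a market with $N\le n$ and $L>0$ in which a mixed strategy of the operator guarantees $(W(n/e)-1)L$.
\item In every market, every full-stock equilibrium gives the operator at most $\big(1+W((N-1)/e)\big)L$.
\end{enumerate}
Hence, for every $n>1$,
\[
W(n/e)-1\ \le\ \sup\big\{\underline U/L:\ \text{markets with }N\le n,\ L>0\big\}\ \le\ W(n/e)+1 .
\]
\end{theorem}

The example in (a) adapts the equal-revenue demand curve familiar from mechanism design. The seller's profit is single-peaked, but it stays within a small $\eta$ of its maximum over a wide range of margins. A stock of about an $\eta$ fraction of demand makes the seller match any of the low prices in this range. We choose $k$ so that the cost of this threat absorbs its benefit. The leader can instead sell such a stock and earn about $\eta$, but only at one price.

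The random policy replaces an $\eta$ fraction of demand by an $\eta$ probability of stocking all of it, and it does so at \emph{every} scale of margins. Against a high-priced seller, it earns about $\eta$ from each of roughly $\ln n$ scales. A seller who undercuts some of these offers generates enough volume to make up the operator's lost revenue. The guarantee therefore does not require the seller to be rational.

\begin{remark}[The opposite direction]\label{rem:reverse}
The benefit of moving first can be much larger than its cost. Under either rule and for each $n>1$, there are markets with $N\le n$ in which all simultaneous equilibria give the operator the same utility $U>0$, and $L/U$ exceeds any prescribed number below $n$.
\end{remark}

\section{Implications for Linear Demand}\label{sec:linear}

For linear demand, the preceding bounds give $U\le1.28L$ under proportional rationing and $U\le1.70L$ under intensity rationing, in every full-stock equilibrium. Neither factor can be reduced to one.

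When $c_{\IS}=0$, call a seller action \emph{standard} if $s\le\ps$ and $x=Q(s)$. Any other action can be replaced by a standard one without lowering the seller's utility against any action of the operator. A \emph{standard equilibrium} is a Nash equilibrium in which the seller uses only standard actions. There is always one that is also full-stock (Appendix~\ref{app:basic}).

\begin{proposition}[Either timing can be better]\label{prop:linear}
Let $Q(p)=10-p$, $\alpha=0.2$, $k=2$ and $c_{\IS}=0$, so that $B=15$. Under either rationing rule:
\begin{enumerate}[(a)]
\item if $c=1.5$, then $L\le17$, and every standard equilibrium gives the operator at least $17.2$;
\item if $c=5$, then $L>15.6$, and every standard equilibrium gives the operator exactly $15$.
\end{enumerate}
\end{proposition}

In (a), simultaneous play raises the operator's gain over no entry by at least ten percent.

\section{Robustness to the Rationing Rule}

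The example in Theorem~\ref{thm:prop} relies on a waiting seller keeping its monopoly price. Under intensity rationing, the operator serves the customers with the highest valuations, which pushes a waiting seller's price down. The leader can then sell its stock and expand volume at the same time. This removes the logarithm.

\begin{theorem}[Intensity rationing]\label{thm:int}
Under intensity rationing, every full-stock equilibrium of every market gives the operator at most $8L$. In particular, $\underline U\le 8L$.
\end{theorem}

Theorem~\ref{thm:int} counts the utility $B$ that the operator would earn without entering. It cannot be strengthened to a bound on the gain over $B$.

\begin{proposition}[The gain from entry]\label{prop:gain}
Under intensity rationing, for every $C$ there is a market with $\alpha=c_{\IS}=0$ in which the operator's utility $U$ in every standard equilibrium satisfies $U-B>C(L-B)$.
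\end{proposition}

\section{Conclusion}

Announcing a price and a quantity lets a marketplace operator use inventory as a threat. It also gives up the hedge provided by occasional, unannounced entry. Either effect can dominate, even with linear demand. Judged by the operator's worst simultaneous equilibrium, the largest loss from moving first is a factor logarithmic in the output ratio under proportional rationing, and a bounded factor under intensity rationing.

\paragraph{Future directions.}
\emph{(1) The constant under intensity rationing.} Our results place the best constant in Theorem~\ref{thm:int} between $1.01$ and $8$. \emph{(2) Partial stocks.} We have not determined whether equilibria that are not full-stock can exceed our upper bounds. \emph{(3) Consumers.} Random entry brings both deep discounts and possible stock-outs, so consumers may rank the two timings differently from the operator.

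\begin{thebibliography}{99}\small
\bibitem[Amir and De~Feo(2014)]{amir} R.~Amir and G.~De~Feo. Endogenous timing in a mixed duopoly. \emph{International Journal of Game Theory} 43, 2014.
\bibitem[Babaioff et~al.(2026)]{babaioff} M.~Babaioff, Y.~Grofman, B.~Lucier, and R.~R. Saxena. On competing sellers with substitutable goods. arXiv:2611.06595, 2026.
\bibitem[Balogh and Tasn\'adi(2011)]{balogh} T.~L. Balogh and A.~Tasn\'adi. Does timing of decisions in a mixed duopoly matter? MPRA Paper 30993, 2011.
\bibitem[Boyer and Moreaux(1987)]{boyer} M.~Boyer and M.~Moreaux. Being a leader or a follower: Reflections on the distribution of roles in duopoly. \emph{International Journal of Industrial Organization} 5, 1987.
\bibitem[Davidson and Deneckere(1986)]{davidson} C.~Davidson and R.~Deneckere. Long-run competition in capacity, short-run competition in price, and the Cournot model. \emph{RAND Journal of Economics} 17, 1986.
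\bibitem[Ding et~al.(2025)]{ding} T.~Ding, D.~Perrault-Joncas, O.~Ronen, M.~I. Jordan, D.~Bergemann, D.~Foster, and O.~Gottesman. Marketplace operators can induce competitive pricing. arXiv:2503.06582, 2025.
\bibitem[Gelman and Salop(1983)]{gelman} J.~R. Gelman and S.~C. Salop. Judo economics: Capacity limitation and coupon competition. \emph{Bell Journal of Economics} 14, 1983.
\bibitem[Kreps and Scheinkman(1983)]{kreps} D.~M. Kreps and J.~A. Scheinkman. Quantity precommitment and Bertrand competition yield Cournot outcomes. \emph{Bell Journal of Economics} 14, 1983.
\bibitem[Letchford et~al.(2014)]{letchford} J.~Letchford, D.~Korzhyk, and V.~Conitzer. On the value of commitment. \emph{Autonomous Agents and Multi-Agent Systems} 28, 2014.
\bibitem[Liu et~al.(2026)]{liu} J.~Liu, A.~Rubinstein, E.~N. Tas, S.~M. Weinberg, and Q.~Zhang. Single-item auctions with a monopolist intermediary. arXiv:2605.21934, 2026.
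\bibitem[Monteiro and Page(2007)]{monteiro} P.~K. Monteiro and F.~H. Page. Uniform payoff security and Nash equilibrium in compact games. \emph{Journal of Economic Theory} 134, 2007.
\bibitem[Montez and Schutz(2021)]{montez} J.~Montez and N.~Schutz. All-pay oligopolies: Price competition with unobservable inventory choices. \emph{Review of Economic Studies} 88, 2021.
\bibitem[Pabari et~al.(2025)]{pabari} R.~Pabari, U.~Ghai, D.~Perrault-Joncas, K.~Torkkola, O.~Ronen, D.~Madeka, D.~Foster, and O.~Gottesman. A shared-revenue Bertrand game. arXiv:2502.07952, 2025.
\bibitem[Reny(1999)]{reny} P.~J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica} 67, 1999.
\bibitem[von Stengel and Zamir(2010)]{stengel} B.~von Stengel and S.~Zamir. Leadership games with convex strategy sets. \emph{Games and Economic Behavior} 69, 2010.
\end{thebibliography}

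\appendix

\section{Proofs}\label{app:proofs}

\subsection{The leader's options and existence}\label{app:basic}

In the Stackelberg game, the seller's best profit at price $s$ is $(s-p_0)^+D_{\IS}$. This is upper semicontinuous in $s$, so best responses exist.

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Under proportional rationing, $w=\ps>p$ and $q<Q(p)$. Under intensity rationing, $(w-p_0)(Q(w)-q)=\bar r(p)>0$ and $q>0$. Hence $r(w)>\bar r(p)$, which again gives $w>p$ and $q<Q(w)\le Q(p)$.

Against $(p,q)$, the seller's maximal profit is $\bar r(p)$. Waiting at $w$ attains it, which gives \eqref{eq:sale}. If $\bar r(s)=\bar r(p)$, then serving all demand at a maximizer $a$ of $r$ on $[p_0,s]$ also attains it. Since $r(a)\ge r(s)$ and $Q(a)\ge Q(s)$, we have $g(a)\ge g(s)$, which gives \eqref{eq:threat}.

Against $(p,Q(p))$ with $p\le p_0$, the seller cannot earn a positive profit. Staying out is then a best response, which gives \eqref{eq:exclude}.
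\end{proof}

We use the following consequence of \citet[Proposition 5.1 and Corollary 5.2]{reny} and \citet{monteiro}. A two-player game with compact metric action spaces and bounded Borel payoffs has a mixed Nash equilibrium if the sum of payoffs is upper semicontinuous and the game is \emph{uniformly payoff secure}. The latter means that for each player $i$, action $a$ and $\epsilon>0$, there is an action $a'$ such that every opposing action $b$ has a neighborhood on which $u_i(a',\cdot)\ge u_i(a,b)-\epsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
First restrict both firms to full stocks, so that they choose only prices. The sum of utilities is
\[
(\min(p,s)+k)\,Q(\min(p,s))-cQ(p)-c_{\IS}Q(s),
\]
which is continuous. Each firm's utility is given by one continuous function of $(p,s)$ when it wins the market and by another when it loses. At $p=s$, the first exceeds the second by $(1-\alpha)pQ(p)\ge0$.

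For a price $a>0$, take $a'=a-\delta$. Against prices close enough to $b$, this either leaves the winner as it was at $(a,b)$, or turns a loss into a win at prices within $2\delta$ of each other. By uniform continuity, the loss of utility is at most $\epsilon$ when $\delta$ is small. For $a=0$, take $a'=0$, since the utility from price $0$ is continuous in the opposing price. The restricted game is thus uniformly payoff secure and has a mixed equilibrium.

Now allow all stocks. Against a full-stock operator, the seller's demand is $Q(s)$ or $0$, so its utility is linear in $x\in[0,Q(s)]$. Against a full-stock seller, the operator's utility is $g(s)-cq$ if $p\ge s$, and $(p+k-c)q+(\alpha s+k)R(s)$ otherwise. Both expressions are convex in $q$. For either firm, a zero stock gives the same utility as price $\theta$. Hence no partial stock is a profitable deviation.
\end{proof}

\emph{Standard actions.} Let $c_{\IS}=0$. Stock is free to the seller, so raising $x$ to $Q(s)$ never hurts it. Nor does replacing a price $s>\ps$ by $\ps$. If $p\ge\ps$, then $\ps$ earns $\rs$. If $p<\ps$, a price $s\ge\ps$ earns $(1-q/Q(p))r(s)$ or $(r(s)-sq)^+$, according to the rule, and both are largest at $\ps$. The proof above, with the seller's prices restricted to $[0,\ps]$, therefore yields a standard full-stock equilibrium.

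\subsection{The tail bound}

Fix a full-stock equilibrium with independent prices $P$ and $S$. The operator's utility from price $p$ and the seller's profit from price $s$, each with a full stock, are
\begin{align*}
u(p)&=Q(p)\big[(p+k)\Pr(S>p)-c\big]+\E[g(S);S\le p],\\
v(s)&=Q(s)\big[s\Pr(P\ge s)-p_0\big].
\end{align*}
Here $\E[Y;A]$ means $\E[Y\mathbf 1_A]$. Let $U=\max u$ and $\pi=\max v\in[0,\rs]$. Call $p$ \emph{optimal} if $u(p)=U$; then $P$ is almost surely optimal.

\begin{lemma}\label{lem:structure}
If $U>L$, then:
\begin{enumerate}[(i)]
\item $0<\pi<\rs$, $U=\E\,g(S)$, and $r(s)\ge\pi$ for every $s\in\supp S$;
\item if $s\in\supp S$, $b>s$ and $r(b)>r(s)$, then $\Pr(s\le P<b)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\pi=0$, and let $p_1=\min\supp P$. Then $p_1\le p_0$, since otherwise a price in $(p_0,p_1)$ gives the seller a positive profit. Also $S\ge p_0$ almost surely, since lower prices lose money. Take optimal prices $p^{(j)}\to p_1$. On the event $S\le p^{(j)}$ we have $g(S)\le(p^{(j)}+k)Q(p_1)$. Thus
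\[
U\le (p^{(j)}+k)\max\big(Q(p^{(j)}),Q(p_1)\big)-cQ(p^{(j)})\ \longrightarrow\ (p_1+k-c)Q(p_1).
\]
By \eqref{eq:exclude}, this contradicts $U>L$. So $\pi>0$.

The function $v$ is upper semicontinuous, so $v(s)=\pi$ throughout $\supp S$. Each such $s$ therefore has $r(s)\ge\pi$ and $\Pr(P\ge s)>0$. Applying this to $s=\max\supp S$ gives an optimal $p\ge\max\supp S$. Hence
\[
U=u(p)=\E\,g(S)-cQ(p)\le\E\,g(S)=u(\theta)\le U .
\]
If $\pi=\rs$, then $S\ge\ps$ and $U\le B\le L$ by \eqref{eq:gbounds}. This proves (i).

For (ii), suppose $\Pr(P\ge s)=\Pr(P\ge b)=\omega$. For $t\in\{s,b\}$,
\[
v(t)=r(t)\Big(\omega-\frac{(1-\omega)p_0}{t-p_0}\Big).
\]
The second factor is nondecreasing in $t>p_0$ and positive at $s$. So $v(b)>v(s)=\pi$, a contradiction.
\end{proof}

Assume $U>L$. Given a monotone sequence of optimal prices $p^{(j)}\to p$, the events $\{S>p^{(j)}\}$ converge to an event $A$, which is either $\{S>p\}$ or $\{S\ge p\}$. We call $(p,A)$ an \emph{entry pair}. Every point of $\supp P$ belongs to an entry pair. Passing to the limit in $u(p^{(j)})=\E\,g(S)$ gives
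\begin{equation}\label{eq:entry}
Q(p)\big[(p+k)H-c\big]=\E[g(S);A]\ge0,\qquad\text{where }H=\Pr(A).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The first two claims follow from Lemma~\ref{lem:structure}(i). Fix $y>B$ with $\Pr(g(S)\ge y)>0$; otherwise (a) and (b) follow from $L\ge B\ge0$. Let $s$ be the largest point of $\supp S$ with $g(s)\ge y$. Then $p_0<s<\ps$ by \eqref{eq:gbounds}. Put $b=\inf\{t>s:r(t)>\bar r(s)\}$, so that $\bar r(b)=\bar r(s)$ and $b<\ps$.

By Lemma~\ref{lem:structure}(ii), each interval $[s,b+1/j)$ contains an optimal price. A monotone subsequence of these prices gives an entry pair $(p,A)$ with $p\in[s,b]$ and $A\subseteq\{S>s\}$. In particular,
\[
\bar r(p)=\bar r(s)\qquad\text{and}\qquad 1-H\ge\Pr(S\le s)\ge\Pr(g(S)\ge y).
\]
Let $q=\qd(p)$ and $z=q/Q(p)$. Average \eqref{eq:threat} and \eqref{eq:sale} with weights $1-H$ and $H$, and then use \eqref{eq:entry}:
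\begin{align*}
L&\ge(1-H)y+q\big[(p+k)H-c\big]+H(\alpha w+k)R(w)\\
&=(1-H)y+z\,\E[g(S);A]+H(\alpha w+k)R(w).
\end{align*}
The last two terms are nonnegative, which proves (a). Under proportional rationing, $(\alpha w+k)R(w)=(1-z)B$. Those two terms then sum to at least
\[
\E[\min(g(S),B);A]\ \ge\ \E\min(g(S),B)-(1-H)B,
\]
which proves (b).

Finally, $g(S)\le NB\le NL$. So $U>L$ forces $B>0$, and (a) gives $U\le L+\int_L^{NL}(L/y)\,dy=(1+\ln N)L$. The same bound is immediate when $U\le L$.
\end{proof}

\subsection{Proportional rationing}

\begin{proof}[Proof of Theorem~\ref{thm:prop}(b)]
Assume $U>L$. Since $U=\E\,g(S)\le NB$, we have $N>1$ and $B>0$. Let $\mu=\E\min(g(S),B)\le L$ and $\lambda=W((N-1)/e)$, so that $(N-1)/\lambda=e^{1+\lambda}$. For $t>0$, the probability $\Pr(g(S)\ge B+t)$ is at most $\mu/B$. By Lemma~\ref{lem:tail}(b), it is also at most $(L-\mu)/t$. Using the first bound for $t\le\lambda B$ and the second for larger $t$,
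\[
U=\mu+\int_0^{(N-1)B}\Pr(g(S)\ge B+t)\,dt
\le\mu+\lambda\mu+(L-\mu)\ln\frac{N-1}{\lambda}=(1+\lambda)L.\qedhere
\]
\end{proof}

All our random policies have the same form. The operator draws a price $P$ with density $h$ on an interval, where $\int h\le1$, and stocks $Q(P)$. With the remaining probability it sets $P=\theta$. Write $J(s)=\Pr(P\ge s)$. Under either rule, its expected utility against $(s,Q(s))$ is
\begin{equation}\label{eq:Phi}
\Phi(s)=g(s)J(s)+\int_0^s(p+k)Q(p)h(p)\,dp-c\,\E\,Q(P).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prop}(a)]
\emph{Step 1: The market.} Let $T=W(n/e)$ and $\varepsilon=T/n=e^{-1-T}$, so $0<\varepsilon<T$. For small $\eta\in(0,1)$, set
\[
\alpha=0,\qquad c_{\IS}=1,\qquad k=\eta,\qquad c=1+\varepsilon+\eta,\qquad\theta=1+2T.
\]
Write prices as $1+m$, and define
\begin{equation}\label{eq:demand}
Q(1+m)=\begin{cases}
\dfrac{1-\eta}{\max(m,\varepsilon)}+\dfrac{\eta}{T}&\text{if }-1\le m\le T,\\[10pt]
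(2T-m)/T^2&\text{if }T\le m\le 2T.
\end{cases}
\end{equation}
The profit $r(1+m)$ is strictly increasing up to $m=T$ and strictly decreasing afterwards. Thus $\ps=1+T$, $\rs=1$, $L\ge B=\eta/T>0$, and $N=(1-\eta)n+\eta\le n$. Moreover,
\begin{equation}\label{eq:deficit}
1-r(1+m)\ge\eta(1-m/T)\quad\text{for }m\in[0,T],\quad\text{with equality for }m\ge\varepsilon .
\end{equation}

\emph{Step 2: $L\le\eta(1+1/T)$.} If $p\ge\ps$, the seller serves the market at $\ps$ and the operator earns at most $B$. So let $p=1+m<\ps$ and $z=q/Q(p)$. Waiting gives the seller at best $1-z$.

Suppose first that the seller sells a positive amount at a price at most $p$. Then $m\ge0$, its price is $p$, and $r(p)\ge1-z$. If $m=0$, then $z=1$ and the operator earns at most $(1+k-c)Q(1)<0$. If $m>0$, the seller serves all of $Q(p)$. By \eqref{eq:deficit} and $c\ge1$, the operator then earns
\[
(\eta-cz)Q(p)\le\frac{\eta m}{T}Q(p)=\frac{\eta\,r(p)}{T}\le\frac{\eta}{T}.
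\]
Otherwise the seller waits at $\ps$, or sells nothing if $z=1$. The operator earns
\[
z(m-\varepsilon)Q(p)+(1-z)\eta/T .
\]
The first term is nonpositive if $m\le\varepsilon$. If $m>\varepsilon$, the seller's choice requires $z\le1-r(p)\le\eta$, while $(m-\varepsilon)Q(p)\le r(p)\le1$. The first term is therefore at most $\eta$.

\emph{Step 3: The random policy.} Let $\phi(m)=1/(m^2(1+m))$, and use the density
\[
h(1+m)=\frac{\eta\,\phi(m)}{Q(1+m)},\qquad m\in[\varepsilon,T].
\]
Its total mass $G$ is at most $\eta T\int_\varepsilon^T\phi$, which tends to $0$ with $\eta$.

Suppose the seller plays $(s,zQ(s))$ for some $z\in[0,1]$. If $P<s$, the operator earns $(P+k-c)Q(P)$. If $P\ge s$, it earns $zg(s)+(1-z)(P+k)Q(P)-cQ(P)$. Its expected utility is therefore $z\Phi(s)+(1-z)\Phi(\theta)$.

We claim that $\Phi(s)\ge\Phi(\theta)$ for all $s$ when $\eta$ is small. For $s>1+T$, the difference is $g(s)J(s)\ge0$. For $s<1+\varepsilon$, we have $\Phi(s)=\Phi(1+\varepsilon)$. For $s=1+\sigma$ with $\sigma\in[\varepsilon,T]$,
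\begin{align*}
\frac{\Phi(s)-\Phi(\theta)}{\eta}
&=Q(s)J(s)-\int_\sigma^T(1+m+\eta)\phi(m)\,dm\\
&\ge\frac{(1-\eta)(1-G)}{\sigma}-(1+\eta)\Big(\frac1\sigma-\frac1T\Big).
\end{align*}
As $\eta\to0$, the last expression tends to $1/T>0$ uniformly on $[\varepsilon,T]$. This proves the claim. The policy thus guarantees
\begin{align*}
\Phi(\theta)=\eta\int_\varepsilon^T(m-\varepsilon)\phi(m)\,dm
&\ge\eta\Big[\int_\varepsilon^T\frac{dm}{m(1+m)}-\varepsilon\int_\varepsilon^\infty\frac{dm}{m^2}\Big]\\
&=\eta\Big[\ln\frac{1+\varepsilon}{\varepsilon}-\ln\Big(1+\frac1T\Big)-1\Big]\ \ge\ \eta\Big(T-\frac1T\Big),
\end{align*}
where we used $\ln(1/\varepsilon)=1+T$. If $T\ge1$, this equals $(T-1)\,\eta(1+1/T)\ge(T-1)L$ by Step~2. If $T<1$, staying out already guarantees $0\ge(T-1)L$.
\end{proof}

The final assertion of Theorem~\ref{thm:prop} follows from (a), (b) and Lemma~\ref{lem:exist}.

\begin{proof}[Proof of Remark~\ref{rem:reverse}]
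Use the demand \eqref{eq:demand} with $\alpha=0$, $c_{\IS}=k=1$ and $c=\theta+2$. In the simultaneous game, each unit of the operator's stock costs more than $\theta+k$ and cannot increase the seller's sales. So the operator holds no stock in any equilibrium, and $U=Q(\ps)$.

As leader, it can choose $p=1+\varepsilon$ and $q=\eta Q(p)$. Under either rule, $R\le(1-\eta)Q$, so waiting gives the seller at most $1-\eta<r(p)$. The seller competes, and $L/U\ge(1-c\eta)N\to n$ as $\eta\to0$.
\end{proof}

\subsection{Linear demand}

Let $c_{\IS}=0$, and suppose the density in \eqref{eq:Phi} is supported on $[a,\ps]$. Where $g$ is differentiable and $h$ is continuous,
\begin{equation}\label{eq:Phiprime}
\Phi'(s)=g'(s)J(s)+(1-\alpha)sQ(s)h(s).
\end{equation}
If $\Phi$ is nondecreasing on $[a,\ps]$ and $g$ is nonincreasing on $[0,a]$, the policy earns at least $\Phi(a)$ against every standard action. Every standard equilibrium then satisfies
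\begin{equation}\label{eq:safe}
U\ge g(a)-c\,\E\,Q(P).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Here $\ps=5$, $\rs=25$ and $g(s)=(100-s^2)/5$.

\emph{Part (a), simultaneous game.} Take $a=1.5$ and $J(s)=\sqrt{(10-s)/8.5}$ on $[1.5,5]$. Then $h=J/(2Q)$, and \eqref{eq:Phiprime} vanishes. The expected stock is
\[
\frac12\int_{1.5}^5J(s)\,ds=\frac{8.5-5\sqrt{10/17}}{3}<\frac{4.7}{3}.
\]
By \eqref{eq:safe}, $U\ge19.55-2.35=17.2$.

\emph{Part (a), Stackelberg game.} A price $p\ge5$ yields at most $15$. The action $(0,10)$ yields $5$. For every other action, write $p=5-t$. The seller then earns a positive profit and meets its demand, and there are three cases.

\emph{Case 1: The seller competes.} It prices at $p$ and earns $25-t^2$. Pricing at $5$ would give it at least $5(5-q)$ under either rule, so $q\ge t^2/5$. The operator earns $g(p)-1.5q\le15+2t-t^2/2\le17$.

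\emph{Case 2: The seller waits under intensity rationing.} It prices at $5-q/2$, and $(5-q/2)^2\ge25-t^2$. The operator earns $15+q(3.5-t+q/20)$. If $t\ge4$, this is at most $15$, because $q\le10$. If $t<4$, then $q<4$ and $t^2\ge q(5-q/4)\ge4q$. The utility is then at most
\[
15+\max_{t\ge0}\tfrac14t^2(3.7-t)=15+3.7^3/27<17 .
\]

\emph{Case 3: The seller waits under proportional rationing.} Now $z=q/Q(p)\le t^2/25$, and the operator earns $15+z(12.5+t/2-t^2)$. Since $t/2\le t^2/10+5/8$, this is at most
\[
15+\max_{t}\tfrac{t^2}{25}\big(13.125-0.9t^2\big)=15+13.125^2/90<17 .
\]

\emph{Part (b).} Fix a standard action $(s,Q(s))$, so $g(s)\ge15$. At a price $p\ge s$, the operator's stock is unsold and costly. At a price $p<s$, its utility is convex in $q$. It equals $g(s)$ at $q=0$ and $(p-3)(10-p)\le12.25$ at $q=Q(p)$. Every positive stock is therefore strictly worse than none. In a standard equilibrium the operator holds no stock, the seller prices at $5$, and $U=15$.

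As leader, the operator can choose $(p,q)=(4.5,0.055)$. Under either rule, $R\le0.99\,Q$, so waiting gives the seller at most $24.75=r(4.5)$. Hence $L\ge15.95-0.275>15.6$.
\end{proof}

\subsection{Intensity rationing}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Assume $U>L$, so that Lemma~\ref{lem:structure} applies. Let $q>0$ solve $\Pi(q)=\pi$, let $w$ be a corresponding maximizer, and put $m=w-p_0$. Then
\begin{equation}\label{eq:tangent}
\pi=m(Q(w)-q),\qquad r(t)\le\pi+(t-p_0)q\quad\text{for }t\ge p_0,\text{ with equality at }t=w .
\end{equation}
In particular, $Q(w)>q$, $r(w)>\pi$, and $r(t)<r(w)$ for $t<w$. Let $p_1=\min\supp P$. For $t\le p_1$ we have $r(t)=v(t)\le\pi$, so $p_1<w$. Write $d(p)=p+k-c$.

\emph{Step 1: Upper bounds on $U$.} Every $s\in\supp S$ satisfies $g(s)\le L+cq$. For $s\ge\ps$, this follows from \eqref{eq:gbounds}. For $s<\ps$, it follows from \eqref{eq:threat} with $p=s$, because $\bar r(s)\ge\pi$ implies $\qd(s)\le q$.

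Let $(p,A)$ be an entry pair with $p\le w$. Then
\[
U\le(1-H)L+c(1-H)q+\E[g(S);A].
\]
By \eqref{eq:entry}, $\E[g(S);A]=Q(p)[Hd(p)-c(1-H)]\ge0$. Since $q\le Q(p)$, the last two terms of the display sum to at most $Hd(p)Q(p)$. Since $c(1-H)\le Hd(p)$, they also sum to at most $H(d(p)q+\bar g)$, where $\bar g$ is any almost sure upper bound for $g(S)$ on $A$. As $U>L$, we conclude that $H>0$ and
\[
U\le d(p)Q(p),\qquad U\le d(p)q+\bar g .
\]
Apply this at $p_1$, using $g=\alpha r+\kappa Q$ and $\alpha\rs\le B\le L$:
\begin{align}
U&\le d(p_1)Q(p_1),\label{eq:U1}\\
U&\le d(p_1)q+L+\kappa Q(p_1).\label{eq:U2}
\end{align}
By \eqref{eq:U1} and \eqref{eq:exclude}, $d(p_1)>0$ and $p_1>p_0$.

Next let $p_2$ be the largest point of $\supp P$ in $[0,w]$. We claim that it belongs to an entry pair with $S\ge w$ almost surely on $A$. This is clear if $p_2=w$. If $p_2<w$, then Lemma~\ref{lem:structure}(ii) with $b=w$ shows that $\supp S$ misses $(p_2,w)$. This settles the claim unless $p_2\in\supp S$. In that case the same lemma gives $P$ an atom at $p_2$, so $p_2$ is optimal and we can take $A=\{S>p_2\}$. Since $d(p_2)\le d(w)$, we obtain
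\begin{equation}\label{eq:U3}
U\le d(w)q+L+\kappa Q(w).
\end{equation}

\emph{Step 2: Lower bounds on $L$.} Against the leader's action $(p_1,q)$, competing gives the seller at most $\pi$, so waiting at $w$ is a best response. As $\alpha w+k\ge\kappa$,
\begin{equation}\label{eq:L1}
L\ge d(p_1)q+\kappa(Q(w)-q).
\end{equation}
Against $(p_0+m/2,\,q/2)$, competing gives the seller at most $\pi+mq/2$ by \eqref{eq:tangent}. Pricing at $w$ gives exactly that amount. So some best response is to wait, and with $d_0=d(p_0)$,
\begin{equation}\label{eq:L2}
L\ge q(m+2d_0)/4 .
\end{equation}

\emph{Step 3: Comparison.} Suppose $p_1-p_0\ge m/7$. Then $Q(p_1)\le\pi/(p_1-p_0)\le7(Q(w)-q)$. Now \eqref{eq:U2} and \eqref{eq:L1} give $U\le8L$.

Suppose instead that $p_1-p_0<m/7$. Since $d(p_1)>0$, we have $d_0>-m/7$. Hence $m+2d_0\ge\frac57m$ and $m+2d_0\ge\frac56(m+d_0)=\frac56d(w)$. By \eqref{eq:L2},
\[
mq\le5.6L\qquad\text{and}\qquad d(w)q\le4.8L .
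\]
If $q\le Q(w)/2$, then $\kappa Q(w)\le2L$ by \eqref{eq:L1}, and \eqref{eq:U3} gives $U\le7.8L$. If $q>Q(w)/2$, then $\pi<mq$ by \eqref{eq:tangent}. In that case \eqref{eq:U1} and \eqref{eq:exclude} give
\[
U\le r(p_1)+d_0Q(p_1)\le\pi+\max\big(0,d_0Q(p_0)\big)\le6.6L .
\]
So $U\le8L$ in all cases. The bound on $\underline U$ follows from Lemma~\ref{lem:exist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Take $\delta\in(0,1)$ and $0<\beta\le\delta^2/8$. Set $\alpha=c_{\IS}=0$, $c=1-\delta$, $K=c(1-\beta)$ and $k=K/\beta$. Let
\[
Q(p)=1+\beta(1-p)\ \text{ on }[0,1],\qquad Q(p)=2-p\ \text{ on }[1,2].
\]
Then $\ps=\rs=1$ and $B=k$. On $[0,1]$, the profit $r$ is strictly increasing, $r(s)\ge s$, and $g(s)=B+K(1-s)$.

\emph{Stackelberg game.} We show that $L-B\le\delta^2/4$. A price $p\ge1$ yields at most $B$, so let $p<1$.

Suppose $q\le1-\beta$. The function $s(Q(s)-q)$ increases up to $s=1$ and then decreases, so a waiting seller prices at $1$ and earns $1-q>0$. If the seller competes, then
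\[
q\ge1-r(p)=(1-p)(1-\beta p)\ge(1-\beta)(1-p),
\]
and the operator's gain over $B$ is $K(1-p)-cq\le0$. If the seller waits, then $q\le1-r(p)\le1-p$ and total sales equal $1$. The gain is $(p-c)q\le\delta^2/4$.

Suppose $q>1-\beta$. Total sales are at most $1+\beta$, so the customer-experience term exceeds $B$ by at most $K\le cq$. Waiting gives the seller at most $\beta$. If $p>\beta$, the seller therefore competes and the operator has no sales revenue. If $p\le\beta$, that revenue is at most $2\beta\le\delta^2/4$.

\emph{Simultaneous game.} Take $a=1/e$ and $J(s)=(es)^{-K}$ on $[1/e,1]$. Then $h(s)=KJ(s)/s$, and \eqref{eq:Phiprime} equals $KJ(s)(Q(s)-1)\ge0$. By \eqref{eq:safe}, every standard equilibrium satisfies
\[
U-B\ge K(1-1/e)-c(1+\beta)(1-e^{-K}).
\]
As $\beta\to0$, the right side tends to $c(e^{\delta}-1)/e>\delta(1-\delta)/e$. For small $\beta$, we thus have $U-B>\delta(1-\delta)/e$, while $0\le L-B\le\delta^2/4$. Choosing $\delta$ with $4(1-\delta)/(e\delta)\ge C$ completes the proof.
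\end{proof}

\end{document}
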